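# Causal Wiener Filters under Added Noise – Stability Sets, Stabilizing Power and FIR Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding white noise to the observations is a common way to regularize a Wiener filter. This paper asks what it does to stability. For continuous spectral densities with a strictly positive power spectrum, the noise levels at which the causal Wiener filter is stable form an $F_\sigma$ set. Those at which it is a uniform limit of finite impulse response (FIR) filters form an $F_{\sigma\delta}$ subset. It is shown that every such pair of sets occurs, within every smoothness class that violates the Dini condition. For example, the filter can be stable exactly when the noise variance is rational. Suitably colored noise, in contrast, always stabilizes. For bounded spectra normalized by $\Phi\ge1\ge|\Psi|$, the noise power needed in the worst case to reach a peak gain $M\ge1/2$ lies between $e^{-\pi M}/(5M)$ and $4e^{-\pi M}/M$. FIR approximability cannot always be restored by noise of small power.

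## I. Introduction

The causal Wiener filter is computed from a power spectrum $\Phi$ and a cross spectrum $\Psi$, as the product of a whitening filter and an estimation filter. Boche and Pohl [1], [2] showed that it is stable and FIR approximable for Hölder continuous spectra. For merely continuous spectra they found two separate defects: the phase of the whitening filter may rotate without limit, and the estimation filter may be unbounded. Later work treated general moduli of continuity [3], the discontinuous dependence on the data [4], computability [5], and spectra with power laws [6]. These results do not say whether an unstable filter can be repaired in the usual way, by diagonal loading, which replaces $\Phi$ by $\Phi+\nu$. Nor do they say whether loading can harm a stable filter. *For which noise levels $\nu$ is the Wiener filter stable, and can noise of some other color always stabilize it?* To our knowledge, neither question has been studied.

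Both are answered here, in the energy norm. Section III characterizes the sets of stable and of FIR approximable noise levels. They are as irregular as topology permits, because the phase of the whitening filter can resonate with the cross spectrum and the noise level tunes this resonance. Section IV shows that colored noise of arbitrarily small power always stabilizes the filter, and determines the worst-case power for a prescribed gain within a factor of 20. Section V shows that FIR approximation has no such remedy.

## II. Notations & Problem Statement

### A. Filters and function spaces

Functions of the frequency $\omega$ are identified with functions of $z=e^{i\omega}$, and $\int f$ without limits is the mean over the unit circle. We write $\mathcal H^p$ for the Hardy spaces of the unit disk $\mathbb D$, and $\mathcal H^p_0$ for the subspaces of functions vanishing at $0$. A causal filter is *stable* if its transfer function lies in $\mathcal H^\infty$, and $\|\cdot\|_\infty$ is its *peak gain*. It is *FIR approximable* if it lies in the disk algebra $\mathcal A$, the uniform closure of the polynomials. A function in $\mathcal H^2$ lies in $\mathcal H^\infty$ (in $\mathcal A$) if and only if its boundary values agree a.e. with a bounded (a continuous) function. The positive-time part of $f\in L^1$ is
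$$[f]^+(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f(e^{i\omega})}{1-ze^{-i\omega}}\,d\omega,\qquad z\in\mathbb D .$$

A *modulus* is a continuous, increasing, concave function $\mu$ on $[0,\infty)$ with $\mu(0)=0$. The class $\mathcal C_\mu$ consists of all $f$ with $|f(\omega)-f(\omega')|\le C\mu(|\omega-\omega'|)$ for some $C$. A function is *Dini continuous* if it lies in some $\mathcal C_\mu$ with $\int_0^1\mu(r)\,dr/r<\infty$. An $F_\sigma$ set is a countable union of closed sets, and an $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets.

### B. Wiener filtering with added noise

Throughout, a *power spectrum* $\Phi$ is integrable and bounded below by a positive constant, and a *cross spectrum* $\Psi$ is bounded. For real-valued processes, $\Phi$ is even and $\Psi$ has real Fourier coefficients. For a signal in uncorrelated additive noise, $\Psi$ is the signal spectrum and $\Phi-\Psi$ is the noise spectrum. Up to a constant, the mean square error (MSE) of a filter $K$ is
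$$J(K)=\int\big(\Phi|K|^2-2\operatorname{Re}\overline\Psi K\big).$$

The *whitening filter* $W$ is the outer function with $|W|^2=1/\Phi$ and $W(0)>0$. It is a constant multiple of $\exp(-[\log\Phi]^+)$. The *estimation filter* and the *Wiener filter* are
$$E=[\Psi\overline W]^+,\qquad H=H[\Phi,\Psi]=WE .$$
Since $\Phi H-\Psi=(E-\Psi\overline W)/\overline W$, the Wiener filter satisfies the Wiener–Hopf equation
$$\overline{\Phi H-\Psi}\in\mathcal H^1_0. \tag{1}$$
Conversely, any solution of (1) in $\mathcal H^\infty$ is the Wiener filter, as one sees by multiplying (1) by $W$. Note that $H[\Phi,\Psi]$ is linear in $\Psi$. For bounded $\Phi$ we have $H[\Phi,\Phi]=1$, and the *excess MSE* of $K\in\mathcal H^2$ is $J(K)-J(H)=\int\Phi|K-H|^2$.

Adding uncorrelated noise with spectrum $N\ge0$ and power $\int N$ to the observations replaces $\Phi$ by $\Phi+N$ and leaves $\Psi$ unchanged. For white noise of variance $\nu$ we put $H_\nu=H[\Phi+\nu,\Psi]$ and
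$$\Sigma_{\rm st}=\{\nu\ge0: H_\nu\in\mathcal H^\infty\},\qquad \Sigma_{\rm FIR}=\{\nu\ge0:H_\nu\in\mathcal A\}.$$
The first problem is to find all possible pairs $(\Sigma_{\rm st},\Sigma_{\rm FIR})$. The second is to find the power $\int N$ needed for $\|H[\Phi+N,\Psi]\|_\infty\le M$.

## III. Properties of the Wiener Filter in White Noise

### A. Smooth spectral densities

For smooth spectra the noise level is irrelevant. The following statement rests on standard commutator and Fredholm arguments. It is included for comparison and for later use.

**Theorem 1.** *Let $\Phi>0$ and $\Psi$ be continuous.*

*(a) If $\Psi$ is Dini continuous, then $\Sigma_{\rm st}=[0,\infty)$.*

*(b) If $\Phi$ is Dini continuous, then each of $\Sigma_{\rm st}$ and $\Sigma_{\rm FIR}$ is either empty or equal to $[0,\infty)$.*

*Proof.* For Dini continuous $f$ and bounded $g$, put $K_fg=[fg]^+-f[g]^+$. On the circle, $K_f$ is the integral operator with kernel $(f(\zeta)-f(z))/(1-z\bar\zeta)$. This kernel is a continuous function of $z$ with values in $L^1$. Hence $K_f$ maps $L^\infty$ compactly into the continuous functions.

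(a) At every noise level, $E=\Psi\, W(0)+K_\Psi\overline W$ is bounded, and so is $W$.

(b) Let $X$ be $\mathcal H^\infty$ or $\mathcal A$, and let $f>0$ be Dini continuous. The operator $T_fG=[fG]^+=fG+K_fG$ is bounded on $X$, and $T_{1/f}$ inverts it modulo compact operators. The homotopy $sf+1-s$, $0\le s\le1$, shows that its index is zero. It is injective because $\int\overline G\,T_fG=\int f|G|^2$, so it is invertible. Taking $f=\Phi+\nu$ and using (1), we find that $H_\nu\in X$ if and only if $[\Psi]^+\in X$. This condition does not involve $\nu$. ∎

### B. Continuous spectral densities

Without the Dini condition, only topological restrictions remain.

**Theorem 2.** *Let $\mu$ be a modulus with $\int_0^1\mu(r)\,dr/r=\infty$, and let $A\subset S\subset[0,\infty)$. The following are equivalent.*

*(i) $S$ is an $F_\sigma$ set and $A$ is an $F_{\sigma\delta}$ set.*

*(ii) There are continuous spectra $\Phi>0$ and $\Psi$ with $\Sigma_{\rm st}=S$ and $\Sigma_{\rm FIR}=A$.*

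*(iii) There are spectra as in (ii) which are even, absolutely continuous, in $\mathcal C_\mu$, and infinitely differentiable except at $\omega=\pm\pi/2$. They satisfy $0<\Psi<\Phi$, and the whitening filter of $\Phi+\nu$ lies in $\mathcal A$ for every $\nu\ge0$.*

Thus every possible behavior already occurs for a real signal in additive noise, with a whitening filter that is always FIR approximable. We record some special cases before turning to the proof.

**Corollary 3.** *Each of the following occurs for spectra as in (iii).*

1. *The Wiener filter is stable, but every positive amount of added white noise makes it unstable.*
2. *$H_\nu$ is stable if and only if $\nu$ is rational.*
3. *$H_\nu$ is always stable, and it is FIR approximable if and only if $\nu$ is irrational.*

*No continuous spectra give stability exactly at the irrational levels.*

The last statement holds because, by Baire's theorem, the irrational numbers are not an $F_\sigma$ set.

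The proof of Theorem 2 needs three lemmas. The first is a known form of the Hahn–Sierpiński theorem on sets of convergence (see [7], [8]). We include its short proof.

**Lemma 4.** *Let $A\subset S\subset(0,1]$, where $S$ is $F_\sigma$ and $A$ is $F_{\sigma\delta}$. There are continuous real functions $h_0=0,h_1,h_2,\dots$ on $(0,1]$ such that $(h_n(\xi))_n$ is bounded exactly for $\xi\in S$ and convergent exactly for $\xi\in A$.*

*Proof.* Let $B$ be the union of closed sets $C_1\subset C_2\subset\dots$, and put $d_j=\min\{1,\operatorname{dist}(\cdot,C_j)\}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $j,k\ge1$, let $g^B_{j,k}=\chi(1/d_j-k)$ where $d_j>0$, and $g^B_{j,k}=0$ elsewhere. These functions are continuous. At a point of $B$ only finitely many of them are nonzero. At a point outside $B$, for every $j$ there is a $k$ with $g^B_{j,k}=1$.

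Write $A=\bigcap_m B_m$ with $F_\sigma$ sets $B_m$. Arrange all the functions $j\,g^S_{j,k}$ and $m^{-1}g^{B_m}_{j,k}$ in one sequence, and insert the zero function before each term. The resulting sequence is bounded exactly on $S$ and tends to zero exactly on $A$. Because of the inserted terms, it can have no other limit. ∎

The second lemma reproduces such a sequence by an oscillatory integral. It uses many small repeated cycles, a familiar device from nonlinear control.

**Lemma 5.** *Let $h_0=0,h_1,\dots$ be continuous real functions on $(0,1]$. There are odd smooth functions $\varphi,\psi:\mathbb R\to\mathbb R$, with derivatives of orders $1,2,3$ bounded by $1/20$ and with $\varphi(u)\to0$ as $u\to\infty$, such that the following holds for every $\xi\in(0,1]$. The function*
$$Q_\xi(u)=\int_0^u e^{-i\xi\varphi(v)}\psi'(v)\,dv$$
*is bounded (convergent) as $u\to\infty$ if and only if $(h_n(\xi))_n$ is bounded (convergent).*

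*Proof.* Fix $n\ge1$. The closed real span of the functions $\cos\lambda\xi$, $|\lambda|\le1/n$, in $C[0,1]$ contains all even powers of $\xi$, by differentiation at $\lambda=0$. It therefore contains every continuous real function. So there is a finite sum
$$p_n(\xi)=\sum_j\beta_je^{-i\lambda_j\xi},\qquad \beta_j\in\mathbb R,\quad|\lambda_j|\le1/n,$$
with $|p_n-(h_n-h_{n-1})|\le2^{-n}$ on $[1/n,1]$. Choose an integer $L\ge1$ with $\sum_j|\beta_j|/L\le2^{-n}$.

Starting from $u_0=0$ and $\varphi=\psi=0$, we define the two functions on consecutive intervals $[u_{n-1},u_n]$. A *cycle* consists of the following three steps for each $j$ in turn:

1. Move $\varphi$ from $0$ to $\lambda_j$, keeping $\psi$ fixed.
2. Change $\psi$ by $\beta_j/L$, keeping $\varphi$ fixed.
3. Return $\varphi$ to $0$, keeping $\psi$ fixed.

Each step is smooth, monotone, and constant near its endpoints. It lasts at least one unit and is slow enough to meet the derivative bounds. The $n$-th interval consists of $L$ cycles. Finally, extend $\varphi$ and $\psi$ as odd functions.

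On the $n$-th interval, $|\varphi|\le1/n$. One cycle changes $Q_\xi$ by $p_n(\xi)/L$, along a path of length at most $2^{-n}$. Hence $Q_\xi(u_n)-Q_\xi(u_{n-1})=p_n(\xi)$, and on $[u_{n-1},u_n]$ the function $Q_\xi$ stays within $2^{-n}$ of the segment joining its end values. For fixed $\xi$, the sequence $Q_\xi(u_n)-h_n(\xi)$ converges, since its increments are at most $2^{-n}$ once $n\ge1/\xi$. Both equivalences follow. ∎

The third lemma computes the positive-time part in logarithmic coordinates. The function $\Lambda(z)=\log\frac{1+iz}{1-iz}$ maps $\mathbb D$ onto the strip $|\operatorname{Im}\Lambda|<\pi/2$. On the circle,
$$\Lambda=t+\tfrac{i\pi}2\varepsilon,\qquad t=\log\frac{|\cos\omega|}{1+\sin\omega},\qquad\varepsilon=\operatorname{sgn}\cos\omega. \tag{2}$$
The variable $t$ is odd in $\omega$ and runs through $\mathbb R$ on each of the half circles $\varepsilon=\pm1$. The limits $t\to\pm\infty$ correspond to $\omega\to\mp\pi/2$. Put
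$$k_0(x)=\log\tanh(|x|/2),\qquad k_1(x)=\log(1-e^{-2|x|}).$$

**Lemma 6.** *Let $g_0,g_1$ be bounded Lipschitz functions on $\mathbb R$, and let $f=g_0(t)+\varepsilon g_1(t)$. Then, for some constant $c$, a.e. on the circle*
$$[f]^+=c+\frac f2+\frac1{\pi i}\int_0^tg_1(y)\,dy+\frac{\varepsilon\,(k_0*g_0')(t)+(k_1*g_1')(t)}{2\pi i}. \tag{3}$$
*The two convolutions are continuous. They are $O(1/|t|)$ if $g_0',g_1'$ are, and they are Lipschitz if $g_0',g_1'$ are.*

*Proof.* We may assume that $g_0,g_1$ are real. For real $y$ we have $\operatorname{Re}e^{\Lambda-y}>0$ in $\mathbb D$. Hence the principal logarithms
$$U^0_y=\log\frac{1+ie^{\Lambda-y}}{1-ie^{\Lambda-y}},\qquad U^1_y=\log\big(1+e^{2(\Lambda-y)}\big)$$
are analytic, with imaginary parts bounded by $\pi$. In particular, their $\mathcal H^2$ norms are locally bounded in $y$. With $x_+=\max\{x,0\}$, their boundary values are
$$U^0_y=\varepsilon k_0(t-y)+i\pi\mathbf 1_{t>y},\qquad U^1_y=2(t-y)_++k_1(t-y)+i\pi\varepsilon\mathbf 1_{t>y}.$$

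Suppose first that $g_0,g_1$ have compact support. Then
$$U=\frac1\pi\int_{\mathbb R}\big(g_0'(y)U^0_y+g_1'(y)U^1_y\big)\,dy$$
lies in $\mathcal H^2$ and has imaginary part $f$. So $[f]^+=U/(2i)+\text{const}$. This is (3), because $\int_{\mathbb R} g_1'(y)(t-y)_+\,dy=\int_{-\infty}^tg_1(y)\,dy$.

In general, apply this to $\chi(t/n)g_j(t)$, with $\chi$ as in Lemma 4. The left sides converge in $L^2$. The right sides without their constants converge pointwise, since $k_0,k_1\in L^1(\mathbb R)$. Passing to an a.e. convergent subsequence gives (3).

The assertions on the convolutions follow from $\int_{\mathbb R}(1+|x|)|k_j(x)|\,dx<\infty$ and $(1+|t-x|)^{-1}\le(1+|x|)/(1+|t|)$. ∎

*Proof of Theorem 2.* Clearly (iii) implies (ii).

Assume (ii). The Toeplitz operator $T_\Phi G=[\Phi G]^+$ is positive and invertible on $\mathcal H^2$, and $H_\nu=(T_\Phi+\nu)^{-1}[\Psi]^+$. So the Fourier coefficients of $H_\nu$ are continuous in $\nu$, and each Fejér mean $P_n(\nu)$ of $H_\nu$ is continuous in $\nu$ in the supremum norm. Now (i) follows from
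$$\Sigma_{\rm st}=\bigcup_m\bigcap_n\{\nu:\|P_n(\nu)\|_\infty\le m\},\qquad \Sigma_{\rm FIR}=\bigcap_m\bigcup_n\bigcap_{k,l\ge n}\{\nu:\|P_k(\nu)-P_l(\nu)\|_\infty\le\tfrac1m\}.$$

Assume (i). Transfer $S$ and $A$ to $(0,1]$ by the homeomorphism $\xi=1/(1+\nu)$, and take $\varphi,\psi$ from Lemmas 4 and 5.

*Step 1: the spectra.* Let $\rho_0(t)=\min\{\mu(e^{-|t|}),1/(1+|t|)\}$. Then $\int_0^\infty\rho_0\,dt=\infty$. Otherwise monotonicity would give $t\rho_0(t)\to0$, so that $\rho_0(t)=\mu(e^{-t})$ for large $t$, contrary to the assumption on $\mu$. By concavity of $\mu$, we also have $\rho_0(t+x)\le e^{|x|}\rho_0(t)$.

Let $\rho$ be the convolution of $\rho_0$ with an even smooth probability density supported in $[-1,1]$. Then $0<\rho\le1$, the functions $\rho,\rho',\rho''$ are $O(\rho_0)$, and $\rho'\in L^1(\mathbb R)$. Moreover, $u(t)=\int_0^t\rho(y)\,dy$ is an odd increasing bijection of $\mathbb R$. Define
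$$a=\pi(\varphi\circ u)',\qquad b=\pi(\psi\circ u)',\qquad \Phi=1+\varepsilon a(t),\qquad\Psi=\tfrac12+\varepsilon b(t).$$
The functions $a,b$ are even and smaller than $1/4$ in modulus. Together with their first two derivatives they are $O(\rho_0)$. Also $a',b'=O(\rho^2+|\rho'|)$ are integrable. Hence $\Phi$ and $\Psi$ are even, absolutely continuous, smooth off $\pm\pi/2$, and satisfy $0<\Psi<\Phi$.

Let $d$ be the distance from $\omega$ to $\{\pm\pi/2\}$. Then $e^{-|t|}=\tan(d/2)\le d$ and $|dt/d\omega|=1/\sin d$. Therefore $|\Phi-1|\le C\mu(d)$ and $|\Phi'(\omega)|\le C\mu(d)/d$. For two frequencies at distance $r$, use the first bound if one of them has $d\le2r$. Otherwise integrate the second, noting that $\mu(d)/d\le\mu(r)/r$ for $d\ge r$. This gives $\Phi\in\mathcal C_\mu$, and likewise $\Psi\in\mathcal C_\mu$.

*Step 2: the whitening filter.* Fix $\nu\ge0$, and let $W$ and $E$ belong to $(\Phi+\nu,\Psi)$. Both have real coefficients, so their behavior as $t\to-\infty$ is the complex conjugate of that as $t\to+\infty$. We have $\log(\Phi+\nu)=g_0+\varepsilon g_1$ with
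$$g_0=-\log\xi+\tfrac12\log(1-\xi^2a^2),\qquad g_1=\operatorname{artanh}(\xi a)=\xi a+O(|t|^{-3}).$$
The derivatives $g_0',g_1'$ are Lipschitz and $O(1/|t|)$. By Lemma 6, the bounded function $W$ is Lipschitz in $t$ on each half circle, and
$$W=\gamma\,e^{i\xi\varphi(u(t))}+O(1/t),\qquad t\to+\infty, \tag{4}$$
with the same constant $\gamma\ne0$ on both. Since $\varphi(u)\to0$, the outer function $W$ is an invertible element of $\mathcal A$.

*Step 3: the estimation filter.* Write $\overline W=w_0(t)+\varepsilon w_1(t)$ with bounded Lipschitz $w_0,w_1$. Then
$$E=\tfrac12W(0)+[\,bw_1+\varepsilon\,bw_0\,]^+ .$$
The functions $bw_0,bw_1$ and their derivatives are $O(1/|t|)$. By (4),
$$bw_0=\pi\bar\gamma\,e^{-i\xi\varphi(u)}\psi'(u)\,u'+O(t^{-2}),\qquad t\to+\infty .$$
A second application of Lemma 6 shows that $E$ is continuous off $\pm\pi/2$ and that
$$E=c-i\bar\gamma\,Q_\xi(u(t))+o(1),\qquad t\to+\infty,$$
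with the same constant $c$ on both half circles. So $E$, and with it $H_\nu=WE$, lies in $\mathcal H^\infty$ exactly when $Q_\xi$ is bounded. It lies in $\mathcal A$ exactly when $Q_\xi$ converges. By Lemmas 4 and 5, $\Sigma_{\rm st}=S$ and $\Sigma_{\rm FIR}=A$. ∎

## IV. Properties of the Wiener Filter in Colored Noise

White noise may fail to stabilize the filter at every level. We now allow the noise spectrum to be adapted to the data. First its power is restricted, then its peak value.

### A. Noise of small power

**Theorem 7.** *Let $M\ge1/2$.*

*(a) Let $\Phi$ be bounded, $\Phi\ge1$ and $|\Psi|\le1$. There is a noise spectrum $N\ge0$ with*
$$\|H[\Phi+N,\Psi]\|_\infty\le M\qquad\text{and}\qquad\int N\le\frac{4\,e^{-\pi M}}M .$$
*Applied to the original observations, this filter has excess MSE at most $\frac8\pi e^{-\pi M}$. For real-valued processes, $N$ can be chosen even.*

*(b) For $\Phi=1$ there is a real even trigonometric polynomial $\Psi$, depending on $M$, with $|\Psi|\le1$ and the following properties. Every noise spectrum with $\|H[\Phi+N,\Psi]\|_\infty\le M$ satisfies $\int N\ge e^{-\pi M}/(5M)$. Every causal filter of peak gain at most $M$ has excess MSE at least $e^{-\pi M}/10$.*

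No smoothness is needed, and the bounds do not depend on $\|\Phi\|_\infty$. If $\Phi\ge\delta$ and $|\Psi|\le\beta$, scaling gives the power bound $4(\beta/M)e^{-\pi\delta M/\beta}$ for $M\ge\beta/(2\delta)$. In particular, every unstable filter in Theorem 2 is stabilized by noise of arbitrarily small power.

The noise spectrum will be the Lagrange multiplier of the gain constraint. Pointwise constrained approximation in Hardy spaces was studied by Baratchart, Leblond and Seyfert [9] and by Schneck [10], and a multiplier equation of Toeplitz type appears in [9]. The new point is the size of the multiplier. We estimate it by subordination, as in the work of Baernstein on conjugate functions [11]. Subordination is applied to a product of analytic and co-analytic parts, an object also used by Hollenbeck and Verbitsky [12].

*Proof.* (a) The set $\{K\in\mathcal H^\infty:\|K\|_\infty\le M\}$ is closed and convex in $\mathcal H^2$, so $J$ has a unique minimizer $G=G_M$ on it. Put $R=\Psi-\Phi G$. By the variational inequality, $G$ maximizes $\operatorname{Re}\int\overline RK$ over the same set. We use the duality relation [13, Ch. 8]
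$$\sup_{K\in\mathcal H^\infty,\ \|K\|_\infty\le1}\Big|\int fK\Big|=\min_{F\in\mathcal H^1_0}\int|f-F|,\qquad f\in L^1 .$$
It gives an $F\in\mathcal H^1_0$ with $\operatorname{Re}\int(\overline R-F)G=M\int|\overline R-F|$. Since $|G|\le M$, it follows that $(\overline R-F)G=M|\overline R-F|$ a.e. Put $N=|\overline R-F|/M$. Then $|G|=M$ wherever $N>0$, and
$$\Psi-(\Phi+N)G=\overline F. \tag{5}$$
By (1), $G=H[\Phi+N,\Psi]$. For real-valued processes, uniqueness shows that $G$ has real coefficients. Then $G$ also solves (1) with the noise spectrum $N(-\omega)$, and so with the even part of $N$, which has the same power.

To estimate $N$, consider
$$V=-FG=(\Phi+N)|G|^2-\overline\Psi G\in\mathcal H^1_0 .$$
With $\zeta=\overline\Psi G$, we have on the circle
$$\operatorname{Re}V\ge|\zeta|^2-\operatorname{Re}\zeta\ge(\operatorname{Im}\zeta)^2-\tfrac14=(\operatorname{Im}V)^2-\tfrac14 .$$
So the boundary values of $V$ lie in the convex region $\Pi=\{x+iy:\ y^2\le x+\frac14\}$. By the Poisson formula, the open mapping theorem and $V(0)=0$, the function $V$ maps $\mathbb D$ into the interior of $\Pi$. This interior is the image of the strip $|\operatorname{Im}w|<\frac12$ under $w\mapsto w^2$. Therefore
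$$q(z)=\frac1{\pi^2}\Big(\log\frac{1+\sqrt z}{1-\sqrt z}\Big)^2$$
maps $\mathbb D$ conformally onto it, with $q(0)=0$. We have $q\in\mathcal H^1$, and on the circle
$$\operatorname{Re}q+\tfrac14=\ell^2,\qquad \ell=\tfrac1\pi\log\cot(|\omega|/4),\qquad|\omega|\le\pi .$$
For $s\ge0$, the set $\{\ell>s\}$ has normalized measure $\frac4\pi\arctan e^{-\pi s}\le\frac4\pi e^{-\pi s}$.

Put $L=M-\frac12$. Where $N>0$,
$$\operatorname{Re}V+\tfrac14\ge(1+N)M^2-M+\tfrac14=NM^2+L^2 .$$
Littlewood's subordination theorem [13, Ch. 1] states that the means of a subharmonic function over circles $|z|=r$ do not increase under composition with an analytic self-map of $\mathbb D$ fixing $0$. We apply it to $(\operatorname{Re}q+\frac14-L^2)_+$ and the self-map $q^{-1}\circ V$. Since $V,q\in\mathcal H^1$, we may let $r\to1$, and obtain
$$M^2\int N\le\int\big(\operatorname{Re}V+\tfrac14-L^2\big)_+\le\int(\ell^2-L^2)_+\le\frac8\pi\int_L^\infty se^{-\pi s}\,ds .$$
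The right side equals $\frac8{\pi^2}(L+\frac1\pi)e^{-\pi L}$. This is at most $4Me^{-\pi M}$, because $L+\frac1\pi\le M$ and $8e^{\pi/2}/\pi^2<4$.

It remains to bound the excess MSE $\Delta(M)$ of $G_M$. By (5), $G_M$ minimizes $J(K)+\int N|K|^2$ over all of $\mathcal H^\infty$. Comparing it with $G_{M'}$ for $M'>M$ gives
$$\Delta(M)-\Delta(M')\le(M'^2-M^2)\int N\le(M'^2-M^2)\,\frac{4e^{-\pi M}}M .$$
Also $\Delta(M')\to0$ as $M'\to\infty$, since polynomials are dense in $\mathcal H^2$. Summing over finer and finer partitions yields $\Delta(M)\le\int_M^\infty8e^{-\pi s}\,ds=\frac8\pi e^{-\pi M}$.

(b) Define $r$ by $\frac{1+r}{1-r}=e^{\pi M+1}$. Then $r>0.8$ and $1-r\ge\frac23e^{-\pi M}$. By (2), $[\varepsilon]^+=\Lambda/(\pi i)$, which has modulus $M+1/\pi$ at $z_0=-ir$. Let $\Psi$ be a Fejér mean of $\varepsilon$ of such high order that $|[\Psi]^+(z_0)|\ge M+0.3$.

If $G=H[1+N,\Psi]$ has peak gain at most $M$, then $[\Psi]^+-G=[NG]^+$ by (1). Evaluating at $z_0$ gives $0.3\le M(1-r)^{-1}\int N$, which is the first bound. If $K\in\mathcal H^\infty$ is any filter with $\|K\|_\infty\le M$, then
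$$\int|[\Psi]^+-K|^2\ge(1-r^2)\,|[\Psi]^+(z_0)-K(z_0)|^2\ge0.09\,(1-r^2)\ge e^{-\pi M}/10 .\qquad∎$$

### B. Noise with a bounded spectrum

The noise spectrum in Theorem 7 need not be bounded. Whether this can be avoided depends on the cross spectrum.

**Theorem 8.** *(a) Let $\Phi>0$ and $\Psi$ be continuous, and let $\Psi$ be real-valued. For every $\eta>0$ there is a continuous $N$ with $0<N<\eta$ such that $H[\Phi+N,\Psi]$ is stable. It can be chosen even if $\Phi$ and $\Psi$ are even.*

*(b) There is an absolutely continuous cross spectrum $\Psi$ with real Fourier coefficients such that $H[\Phi,\Psi]$ is unstable for every bounded even power spectrum $\Phi$.*

Part (a) covers signals in uncorrelated additive noise. Part (b) shows that, for general real-valued processes and real noise, unbounded noise spectra cannot be avoided in Theorem 7.

For the proof, and for Section V, we use the odd function
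$$\Theta(\omega)=2\sum_{k\ge1}c_k\sin k\omega,\qquad c_k=\frac1{k\log(k+1)} .$$
It is absolutely continuous, because a cosine series whose coefficients form a convex null sequence is the Fourier series of an integrable function [14, Ch. V].

**Lemma 9.** *There is a positive measure $\tau$ on $(0,1)$ with $\int_0^1 r\,d\tau<\infty$ and $\int_0^1\frac r{1-r}\,d\tau=\infty$ such that, for all $G\in\mathcal H^\infty$ and $z\in\mathbb D$,*
$$[i\Theta\overline G]^+(z)=\int i\Theta\overline G+\int_0^1\frac{rz}{1-rz}\,\overline{G(r)}\,d\tau(r).$$

*Proof.* The functions $1/x$ and $1/\log(1+x)=\int_0^\infty(1+x)^{-y}dy$ are completely monotone on $(0,\infty)$, and so is their product. By Bernstein's theorem, this product is the Laplace transform of a positive measure. Since it tends to zero at infinity, we get $c_k=\int_0^1r^k\,d\tau(r)$, $k\ge1$, with a positive measure $\tau$ on $(0,1)$. The two integrals in the statement are $c_1$ and $\sum_kc_k=\infty$.

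Let $G=\sum_jG_jz^j$. For $k\ge1$, the $k$-th Fourier coefficient of $i\Theta\overline G$ is the absolutely convergent sum $\sum_jc_{k+j}\overline{G_j}=\int_0^1r^k\overline{G(r)}\,d\tau(r)$. Multiply by $z^k$ and sum over $k$. ∎

*Proof of Theorem 8.* (a) Choose a real trigonometric polynomial $P$ with $\Phi+\eta/3<P<\Phi+2\eta/3$, even if $\Phi$ is even. Choose $\kappa>0$ with $\kappa\|\Psi\|_\infty<\eta/3$, and put $N=P+\kappa\Psi-\Phi$. Then $0<N<\eta$ and $\kappa\Psi=(\Phi+N)-P$. Hence
$$\kappa\,H[\Phi+N,\Psi]=1-H[\Phi+N,P],$$
which is stable by Theorem 1(a).

(b) Take $\Psi=i\Theta$. For bounded even $\Phi$, the whitening filter is real on $[0,1)$ and satisfies $W(r)\ge\|\Phi\|_\infty^{-1/2}$ there. Lemma 9 gives $\operatorname{Re}E(x)\to\infty$ as $x\uparrow1$. So $|H(x)|=W(x)|E(x)|\to\infty$. ∎

## V. FIR Approximation

By Theorem 8(a), the Wiener filter of a signal in additive noise, both with continuous spectra, is stabilized by a uniformly small change of the noise. FIR approximability behaves differently. A single signal spectrum can exclude it for all noise spectra except the trivial ones.

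**Theorem 10.** *There is an even, absolutely continuous $\Psi>0$ such that, for every power spectrum $\Phi$, the filter $H[\Phi,\Psi]$ lies in $\mathcal A$ if and only if $\Phi$ is a constant multiple of $\Psi$.*

This $\Psi$ is not constant, since otherwise every smooth $\Phi$ would give a filter in $\mathcal A$. Suppose that the signal is observed in unit white noise, so that $\Phi=\Psi+1$. Then $\Phi+N=c\Psi$ forces $\int N\ge\int\Psi/\min\Psi-1>0$. Thus no added noise of smaller power makes the Wiener filter FIR approximable.

*Proof.* Choose distinct $\omega_1,\omega_2,\dots\in(0,\pi)$ such that the terms of even index and those of odd index are both dense. Put $\omega_{-j}=-\omega_j$ and $\zeta_j=e^{i\omega_j}$. Choose real $\gamma_j$ of sign $(-1)^j$ for $j\ge1$, and put $\gamma_{-j}=-\gamma_j$. We take them so small that $0<|\gamma_j|\le2^{-|j|}|\zeta_j-\zeta_l|$ whenever $0<|l|<|j|$. Define
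$$\Psi(\omega)=C+\sum_{j\ne0}\gamma_j\,\Theta(\omega-\omega_j),$$
with $C$ large enough to make $\Psi$ positive. This function is even and absolutely continuous. If $\Phi$ is a multiple of $\Psi$, the Wiener filter is constant.

Conversely, let $H=H[\Phi,\Psi]\in\mathcal A$. Multiplying (1) by $H$ shows that $[\Psi\overline H]^+=[\Phi|H|^2]^+$. The Cauchy kernel has positive real part, so
$$\operatorname{Re}\,[\Psi\overline H]^+\ge0\quad\text{in }\mathbb D. \tag{6}$$
On the other hand, Lemma 9 and rotation give
$$[\Psi\overline H]^+(z)=\text{const}-i\sum_{j\ne0}\gamma_j\int_0^1\frac{rz\bar\zeta_j}{1-rz\bar\zeta_j}\,\overline{H(r\zeta_j)}\,d\tau(r).$$
Fix $l$, put $z=x\zeta_l$, and let $x\uparrow1$. The sum over $j\ne l$ stays bounded, because $|1-rx\zeta_l\bar\zeta_j|\ge|\zeta_l-\zeta_j|/2$. The real part of the remaining term is
$$-\gamma_l\int_0^1\frac{rx}{1-rx}\,\operatorname{Im}H(r\zeta_l)\,d\tau(r).$$
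If $\gamma_l\operatorname{Im}H(\zeta_l)>0$, this tends to $-\infty$ by continuity of $H$, contradicting (6). So $\gamma_l\operatorname{Im}H(\zeta_l)\le0$ for every $l$.

Each sign of $\gamma_l$ occurs on a dense subset of the circle. Hence $\operatorname{Im}H=0$ on the circle, and $H$ is a real constant. By (1), the real function $\Phi H-\Psi$ lies in $\mathcal H^1_0$ and therefore vanishes. Since $\Psi>0$, the constant $H$ is nonzero and $\Phi=\Psi/H$. ∎

## VI. Conclusions

For Dini continuous spectra, added white noise affects neither the stability nor the FIR approximability of the Wiener filter. In every class $\mathcal C_\mu$ that violates the Dini condition, the stable noise levels can form any $F_\sigma$ set, and the FIR approximable levels any $F_{\sigma\delta}$ subset of it. Diagonal loading is therefore not a reliable way to obtain a stable filter. Colored loading is reliable for all bounded spectra. Under the normalization $\Phi\ge1\ge|\Psi|$, a peak gain $M\ge1/2$ costs in the worst case a noise power of order $e^{-\pi M}/M$ and an excess MSE of order $e^{-\pi M}$. FIR approximability may remain out of reach for all noise of small power. We do not know whether a bounded noise spectrum always suffices for stability when it is not required to be even.

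## References

[1] H. Boche and V. Pohl, "Spectral factorization, whitening- and estimation filter – stability, smoothness properties and FIR approximation behavior," *Proc. IEEE Int. Symp. Inf. Theory*, 2005.

[2] H. Boche and V. Pohl, "Structural properties of the Wiener filter – stability, smoothness properties, and FIR approximation behavior," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] H. Boche and V. Pohl, "Continuity of the outer factorization and mapping properties with applications," *Proc. 44th IEEE Conf. Decision and Control*, 2005.

[4] H. Boche and V. Pohl, "The stability and continuity behavior of the spectral factorization in the Wiener algebra with applications in Wiener filtering," *IEEE Trans. Circuits Syst. I*, vol. 55, 2008.

[5] H. Boche, V. Pohl and H. V. Poor, "Recent progress in computability for prediction and Wiener filter theory," *Trans. A. Razmadze Math. Inst.*, vol. 176, pp. 323–344, 2022.

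[6] S. Kryhin, T. Mouzykantskii and V. Sudhir, "Forecasting in the presence of scale-free noise," arXiv:2601.22294, 2026.

[7] W. Sierpiński, "Sur l'ensemble des points de convergence d'une suite de fonctions continues," *Fund. Math.*, vol. 2, 1921.

[8] M. A. Lunina, "Sets of convergence and divergence of sequences of real-valued continuous functions on a metric space," *Math. Notes*, vol. 17, 1975.

[9] L. Baratchart, J. Leblond and F. Seyfert, "Constrained extremal problems in the Hardy space $H^2$ and Carleman's formulas," arXiv:0911.1441, 2009.

[10] A. Schneck, "Constrained Hardy space approximation," *J. Approx. Theory*, vol. 162, 2010.

[11] A. Baernstein II, "Some sharp inequalities for conjugate functions," *Indiana Univ. Math. J.*, vol. 27, 1978.

[12] B. Hollenbeck and I. E. Verbitsky, "Best constants for the Riesz projection," *J. Funct. Anal.*, vol. 175, 2000.

[13] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

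[14] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.
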